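# Compression of Currents and Varifolds to Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian kernels, the current or varifold of a surface in $\mathbb R^3$ can be replaced by $m$ Dirac masses with an error exponentially small in $m^{1/3}$. We ask what is possible when the compressed object must again be a triangle mesh. If self-intersections are allowed, currents lose nothing: $m$ triangles give error $\exp(-cm^{1/3}\log m)$. If the mesh must be embedded, every closed $C^2$ surface can be approximated with error $O(m^{-2})$. This order is optimal exactly for a class of level surfaces that includes spheres, ellipsoids and tori. For planar curves we find the exact asymptotic constant. Outside this class, smoothness obstructs compression. No $C^s$ surface does better than $\exp(-Cm^{1/s}\log m)$, while some rough perturbations of the sphere converge at a stretched exponential rate. For surfaces with a curved analytic patch, the best possible rate is $m^{-\Theta(\log\log m)}$. For varifolds, the lower bounds hold even when self-intersections are allowed.

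## 1. Introduction

Currents [26] and varifolds [7] turn a curve or surface into a linear functional on a reproducing kernel Hilbert space (RKHS). The dual norm then compares shapes without point correspondences, and it is a standard data term in Large Deformation Diffeomorphic Metric Mapping (LDDMM). Its cost is quadratic in the number of triangles, so large shapes need to be compressed.

Paul, Campbell and Shardlow [22] do this by Nyström projection. For Gaussian kernels on $\mathbb R^d$, they obtain $m$ Dirac masses with squared error $O(m\exp(-\alpha m^{1/d}))$. The output, however, is no longer a shape. It has no connectivity, encloses no volume, and cannot be deformed just by moving vertices. To avoid computing Jacobians, the matching algorithm of [22] keeps the dense template, which in their experiments is a finely triangulated sphere, and deforms all of it at every iteration.

This suggests a question: *how well can a shape be compressed to a shape?* A mesh with $m$ triangles has as many parameters as $m$ Dirac masses, up to a constant factor. One might therefore expect well placed vertices to recover the exponential rate, at least for a target as simple as the sphere. We show that the sphere is in fact among the hardest targets.

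### 1.1. Contribution

We treat curves in the plane and surfaces in space. For surfaces and meshes with $m$ triangles, the results are as follows. Errors are not squared.

| Target | Meshes | Metric | Best error |
|---|---|---|---|
| any closed surface | closed | currents | $\le C\exp(-cm^{1/3}\log m)$ |
| level surface, such as the sphere | embedded | currents | $\asymp m^{-2}$ |
| any other $C^2$ surface | embedded | currents | $o(m^{-2})$ |
| any $C^s$ surface | embedded | currents | $\ge\exp(-Cm^{1/s}\log m)$ |
| some $C^s$ surfaces | embedded | currents | $\le\exp(-m^{1/(s+2)-\epsilon})$ infinitely often |
| analytic near an elliptic point | embedded | currents | $\ge m^{-C\log\log m}$, sharp up to $C$ |
| sphere | arbitrary | varifolds | $\asymp m^{-1}$ |

The order $m^{-2}$ is twice that of an inscribed mesh, and one sparse linear solve attains it. For currents, the obstruction is that an embedded mesh has winding number $0$ or $1$. A test function that changes sign across the target then sees no cancellation in the error. Smoother targets admit better approximations to such a function, and so obey stronger lower bounds. We do not close the gap between the exponents $1/s$ and $1/(s+2)$.

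### 1.2. Outline

Section 2 reviews earlier work. Section 3 fixes the setting, and Section 4 collects the approximation tools. Section 5 states the results, which are proved in Section 6. Section 7 lists open problems. Two technical lemmas are proved in the appendices.

## 2. Related work

### 2.1. Compression and polyhedral approximation

Matching pursuit [12], varifold quantisation [14] and Nyström projection [22, 23] all return Dirac masses. Hsieh and Charon [14] observed numerically that quantisation outperforms mesh subsampling. Our lower bounds show that, for smooth targets, no choice of mesh reaches the Dirac rate of [22]. Benn et al. [3] study how accurately finite element currents determine a curve, and Buet, Leonardi and Masnou [6] approximate varifolds in the bounded Lipschitz metric. We know of no earlier result on the best mesh of a given size in a Gaussian currents or varifolds metric.

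In the Hausdorff and symmetric difference metrics, smooth convex bodies are approximated by polytopes at order $m^{-2/(d-1)}$, with known asymptotic formulae [13, 19, 21]. Theorem 5.3 is a counterpart of the planar formulae of McClure and Vitale [21]. Algorithm 1 is related to volume-preserving simplification [18]. Its analysis uses the classical stability and negative-norm superconvergence of the $L^2$ projection; for stability see [9, 11].

### 2.2. Moments and quadrature

The theory of the $L$-problem of moments shows that a polynomial sublevel set is determined by finitely many moments [15, 16, 17, 24]. Our lower bounds start from the sign argument used there. Kousholt and Schulte [15] also fit convex polygons to moments and prove consistency. What we add is the dependence on the number of faces, a converse, and bounds for surfaces that are not level sets.

Theorem 5.1 is a version for meshes of Tchakaloff's theorem [2]. The idea of combining a sampling inequality with a topological argument to match moments exactly comes from Bondarenko, Radchenko and Viazovska [4]. Our lacunary examples are inspired by the smooth non-pluripolar curve of Diederich and Fornæss [10].

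## 3. Currents and varifolds of meshes

Let $d\in\{2,3\}$, and fix a box $B=[-R,R]^d$ with $R\ge2$. A *surface* is a connected closed $C^2$ hypersurface $S$ in the interior of $B$. It bounds a domain $\Omega$ and has outward normal $n$. When $d=2$, "area" means length. A point of $S$ is *elliptic* if the second fundamental form is definite there. The elliptic points form an open set, which contains any point of $S$ farthest from the origin.

Constants $c,C>0$ may depend on $B$, the kernels and $S$. We write $\|\cdot\|_K$ for the supremum norm on a set $K$, and $\Pi_t$ for the polynomials of total degree at most $t$, where $t\ge2$.

### 3.1. Metrics

A *mesh* $T$ is a finite family of oriented faces in $B$, which are segments if $d=2$ and triangles if $d=3$. Repetitions are allowed and counted. A mesh is *closed* if the boundaries of its faces cancel. It is *embedded* if it triangulates a connected closed hypersurface without self-intersections, oriented outwards. In that case $P$ denotes the enclosed region.

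Let $H$ be the RKHS of $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, and let $V=H^d$. Let $W$ be the RKHS of the product of $k$ with a Gaussian kernel on $\mathbb S^{d-1}$. For $f\in H$ and a polynomial $q$, the space $W$ contains $f(x)q(n)$, with norm $C_q\|f\|_H$. The current and varifold of a mesh or surface $T$ are
$$\mu_T(v)=\int_T\langle v,n\rangle,\qquad \nu_T(F)=\int_TF(x,n(x)).$$
We integrate exactly over each face. Replacing each face by a Dirac mass at its centre is a further approximation, which we do not consider. For embedded $T$, the divergence theorem gives
$$\mu_T(v)-\mu_S(v)=\int(1_P-1_\Omega)\operatorname{div}v.\tag{3.1}$$
We study the quantities
$$e_m(S)=\inf_{T\text{ embedded}}\|\mu_S-\mu_T\|_{V^*},\qquad e^{\rm var}_m(S)=\inf_{T\text{ any mesh}}\|\nu_S-\nu_T\|_{W^*},$$
where $T$ has at most $m$ faces. All statements about them are for sufficiently large $m$.

### 3.2. Regular meshes

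A *regular mesh* $T_0$ of size $h$ is an embedded mesh with vertices $x_i\in S$, whose faces have diameter at most $Ch$ and inradius at least $ch$, and for which the closest point projection $\pi:T_0\to S$ is a homeomorphism. It has $\asymp h^{1-d}$ faces. Regular meshes exist for all small $h$. For $d=3$, one can take the restricted Delaunay triangulation of a generic $h$-net [1].

Let $\psi_i$ be the hat functions of $T_0$, carried to $S$ by $\pi$. For a vector $a=(a_i)$, let $T_a$ be the mesh with the same connectivity and vertices $x_i+a_in(x_i)$.

**Lemma 3.1.** *Fix $K$. If $h$ is small and $|a|_\infty\le Kh^2$, then $T_a$ is embedded and equals $\{y+u_a(y)n(y):y\in S\}$ for a Lipschitz function $u_a$. Moreover*
$$|u_0|\le C_0h^2,\qquad |\nabla_Su_a|\le Ch,\qquad \Big|u_a-u_0-\sum_ia_i\psi_i\Big|\le Ch^4,$$
*where $C$ may depend on $K$ but $C_0$ does not.*

The proof is in Appendix A. In normal coordinates, whose Jacobian is $\mathcal J=1+O(|\tau|)$, the region $P_a$ enclosed by $T_a$ satisfies
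$$\int(1_{P_a}-1_\Omega)f=\int_S\int_0^{u_a(y)}f(y+\tau n(y))\,\mathcal J(y,\tau)\,d\tau\,dS(y).\tag{3.2}$$

## 4. Polynomial approximation in the Gaussian RKHS

We use the following classical inequalities [5, 8, 20].

- **(P1)** A polynomial $F$ of degree $N$ on the unit circle or sphere satisfies $\|\nabla F\|_{L^r}\le CN\|F\|_{L^r}$ for $r=1,\infty$, with $C=1$ on the circle. It also satisfies $\|F\|_{L^\infty}\le CN^2\|F\|_{L^1}$.
- **(P2)** A polynomial $q$ of degree $t$ on $[-1,1]$ satisfies $\int\sqrt{1-x^2}\,|q'|\le Ct\int|q|$. It also satisfies $\int|q'|w\le Ct^2\int|q|w$ for $w=1$ and for $w=(1-x^2)^{-1/2}$.
- **(P3)** On $\Pi_t$, the supremum on a fixed ball or cube, the largest coefficient and the Mahler measure agree up to factors $C^t$. Since the Mahler measure is multiplicative, $\|p\|_B\|q\|_B\le C^t\|pq\|_B$.
- **(P4)** A trigonometric polynomial of degree $N$ is bounded by $(C/\varepsilon)^{2N}$ times its maximum modulus on any arc of length $\varepsilon\le1$.

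Put $\gamma(x)=\exp(-|x|^2/2\sigma^2)$. The functions $\gamma x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $H$ [25].

**Lemma 4.1.** *Let $p\in\Pi_t$ with $\|p\|_B\le1$.*

1. *We have $\|\gamma p\|_H\le e^{Ct\log t}$.*
2. *There is $v\in V$ with $\|v\|_V\le e^{Ct\log t}$ and $\|\operatorname{div}v-p\|_B\le Ce^{-ct\log t}$.*
3. *If $g\in L^1(B)$ annihilates $\Pi_t$, then $|\int g\operatorname{div}v|\le Ce^{-ct\log t}\|g\|_{L^1}\|v\|_V$ for all $v\in V$.*

*Moreover, the fields in $V$ are real analytic, and $V$ embeds compactly in $C^3(B)$.*

*Proof.* Part 1 follows from (P3) and $\alpha!\le t^t$.

For part 2, let $F$ be the primitive of $p$ in $x_1$ that vanishes at $x_1=0$. Put $E=\sum_{j\le t}(|x|^2/2\sigma^2)^j/j!$ and $v=(\gamma EF,0,\dots,0)$. Then $\|\gamma E-1\|_{C^1(B)}\le C^t/t!$, and part 1 bounds $\|v\|_V$.

Applying Cauchy–Schwarz to the basis expansion shows that $v\in V$ extends to an entire map with $|v(z)|\le e^{|z|^2/\sigma^2}\|v\|_V$. This gives the last assertion. Cauchy's estimate at radius $\sqrt j$ bounds the degree $j$ homogeneous part of $\operatorname{div}v$ on $B$ by $C^jj^{-j/2}\|v\|_V$. Summing over $j>t$ gives part 3. ∎

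The next lemma turns approximate moment matching into exact matching.

**Lemma 4.2.** *Let $X$ be a finite-dimensional normed space, and let $\lambda_1,\dots,\lambda_N\in X^*$ satisfy $\|p\|\le2\sum_i|\lambda_i(p)|$ for all $p\in X$. Let $E:[-r,r]^N\to X^*$ be continuous with $\|E(a)\|\le r/2$. Then $\sum_ia_i\lambda_i+E(a)=0$ for some $a\in[-r,r]^N$.*

*Proof.* The convex set $\{\sum b_i\lambda_i:|b|_\infty\le r\}$ has support function $r\sum|\lambda_i(p)|\ge r\|p\|/2$. It therefore contains the ball of radius $r/2$. Hence the map
$$a\mapsto\Big\{b\in[-r,r]^N:\sum b_i\lambda_i=-E(a)\Big\}$$
has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. ∎

## 5. Main results

### 5.1. Constructions and optimal rates

We first show that flat faces, unit weights and closedness cost nothing.

**Theorem 5.1.** *For every measurable $\Omega\subset B$ and every $t$, there is a closed mesh with at most $Ct^d$ faces whose winding number has the same moments as $1_\Omega$ up to degree $t$. Consequently, every surface or embedded mesh $S$ admits a closed mesh $T$ with at most $m$ faces and*
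$$\|\mu_S-\mu_T\|_{V^*}\le C\exp(-cm^{1/d}\log m).$$
*The constants do not depend on the target.*

For embedded meshes we use the following construction.

> **Algorithm 1: Normal correction**
>
> 1. Take a regular mesh $T_0$ with at most $m$ faces and size $h\asymp m^{-1/(d-1)}$.
> 2. Solve the sparse system $\sum_j\big(\int_S\psi_i\psi_j\big)a_j=-\int_S\psi_iu_0$.
> 3. Return $T_a$.

We say that $v\in V$ *separates* $S$ if $\operatorname{div}v\ge0$ on $\Omega$ and $\operatorname{div}v\le0$ on $B\setminus\Omega$. Let $\mathcal C$ be the set of separating fields of norm at most one. We call $S$ a *level surface* if $\nabla\operatorname{div}v$ is not identically zero on $S$ for some $v\in\mathcal C$.

**Theorem 5.2.** *Let $S$ be a surface.*

1. *Algorithm 1 returns an embedded mesh with error at most $Cm^{-4/(d-1)}$.*
2. *If $S$ is a level surface, then $e_m(S)\ge cm^{-4/(d-1)}$.*
3. *If $S$ is not a level surface, then $e_m(S)=o(m^{-4/(d-1)})$.*
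4. *Suppose a polynomial $p$ satisfies $p\ge0$ on $\Omega$, $p\le0$ on $B\setminus\Omega$, and $\nabla p\not\equiv0$ on $S$. Then $S$ is a level surface, for every $\sigma$.*

Part 4 covers spheres, ellipsoids and round tori. In the plane, parts 1–3 sharpen to a single formula.

**Theorem 5.3.** *If $d=2$ and $S$ has curvature $\kappa$, then*
$$\lim_{m\to\infty}m^4e_m(S)=\frac1{1440}\max_{v\in\mathcal C}\Big(\int_S\big(\kappa^2|\nabla\operatorname{div}v|\big)^{1/5}\Big)^5.$$

### 5.2. Effect of smoothness

The gain in part 3 of Theorem 5.2 is limited by the regularity of $S$ near a single point.

**Theorem 5.4.** *If $S$ is of class $C^s$ near some elliptic point, with $s\ge2$, then*
$$e_m(S),\ e_m^{\rm var}(S)\ \ge\ \exp\big(-Cm^{\frac2{(d-1)s}}\log m\big).$$
*If $S$ is real analytic near some elliptic point, both quantities are at least $m^{-C\log\log m}$.*

In particular, no $C^\infty$ surface satisfies $e_m(S)\le\exp(-m^\beta)$ for any $\beta>0$.

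Fast compression is possible when polynomials are controlled by their values on $S$. Let $M_t,M_t'\in[1,\infty]$ be the least constants such that
$$\|\nabla p\|_{L^1(S)}\le M_t\|p\|_{L^1(S)},\qquad\|\nabla_Sp\|_{L^1(S)}\le M'_t\|p\|_{L^1(S)}\qquad(p\in\Pi_t).$$
The first inequality involves the full gradient and the second only its tangential part. Thus $M_t'\le M_t$, and $M_t=\infty$ for the sphere.

**Theorem 5.5.** *If $M_t<\infty$, there is an embedded mesh $T_a$ with at most $C\max(M_t',M_t^{1/2})^{d-1}$ faces such that $P_a$ and $\Omega$ have the same moments up to degree $t$. Its error in $V^*$ is at most $Ce^{-ct\log t}$.*

**Theorem 5.6.**

1. *Let $s\ge2$ and $0<\beta<\frac2{(d-1)(s+2)}$. There are $C^s$ surfaces, arbitrarily $C^s$-close to the unit sphere, such that $e_m(S)\le\exp(-m^\beta)$ for infinitely many $m$. They also satisfy $e_m(S)\le\exp(-m^{\beta'})$ for some $\beta'>0$ and all large $m$.*
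2. *There are $C^\infty$ surfaces, arbitrarily $C^\infty$-close to the unit sphere and containing a spherical cap, such that $m^{-C\log\log m}\le e_m(S)\le m^{-c\log\log m}$.*

### 5.3. Application to spherical templates

One could try to speed up the matching algorithm of [22] by replacing its dense template with a coarse mesh. The next result gives the cost in accuracy, however that mesh is chosen.

**Corollary 5.7.** *For the unit sphere,*
$$e_m\asymp m^{-4/(d-1)},\qquad e_m^{\rm var}\asymp m^{-2/(d-1)}.$$
*Regular meshes attain the second order. Both lower bounds remain true when the target is a regular mesh of the sphere with $N$ faces, provided $m\le cN$.*

## 6. Proofs of main results

### 6.1. Closed meshes

*Proof of Theorem 5.1.* For the moment statement, rescale so that $B=[-1,1]^d$. Cut each axis at the points $\cos(j\pi/N)$, where $N=Lt$ and $L$ is a large integer. This divides $B$ into boxes $Q$. For any $x\in Q$, the side lengths of $Q$ satisfy
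$$l_i\le\frac\pi N\sqrt{1-x_i^2}+\frac{\pi^2}{N^2}.$$
On an interval, a function differs from its mean by the integral of its derivative against a kernel bounded by one. Applying this in each variable gives
$$|Q|\operatorname{osc}_Qp\le2\sum_{0\ne\alpha\in\{0,1\}^d}l^\alpha\int_Q|\partial^\alpha p|.$$
Sum over $Q$ and apply (P2) in each differentiated variable. For $L$ large, depending only on $d$, we obtain
$$\sum_Q|Q|\operatorname{osc}_Qp\le\tfrac16\|p\|_{L^1(B)}\qquad(p\in\Pi_t).\tag{6.1}$$
Hence the functionals $\lambda_Q(p)=\int_Qp$ satisfy the hypothesis of Lemma 4.2 for the $L^1(B)$ norm.

For $|a|_\infty\le3$, let $Q_a$ be the concentric scaled copy of $Q$ with volume $|a_Q||Q|/3$. Put $g_a=\sum_Q3\operatorname{sgn}(a_Q)1_{Q_a}$. This is the winding number of a closed mesh with at most $CN^d$ faces, made of three suitably oriented copies of each $\partial Q_a$. Define
$$E(a)(p)=\int g_ap-\sum_Qa_Q\lambda_Q(p)-\int_\Omega p.$$
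This is continuous in $a$, and (6.1) gives $\|E(a)\|\le\frac36+1=\frac32$. Lemma 4.2 with $r=3$ yields $a$ such that $g_a-1_\Omega$ annihilates $\Pi_t$. Since $|g_a-1_\Omega|\le4$, Lemma 4.1(3) gives the error bound. ∎

### 6.2. Lower bounds

Near an elliptic point, choose orthonormal coordinates $(x',x_d)$ centred at that point and a small cylinder $U=D\times[-\delta,\delta]\subset B$, where $D$ is a closed ball. We may assume that $S\cap U$ is the graph of a function $g$ with $D^2g\ge cI$, $|\nabla g|\le1$ and $|g|\le\delta/4$. Put $\rho=\pm(x_d-g(x'))$, with the sign that makes $\rho>0$ on $\Omega\cap U$. Write $D'=\frac12D$ and $U'=\frac12U$.

**Lemma 6.1.** *For $0<\theta\le\frac12$ there is $c_\theta>0$ such that the following holds with $\eta=c_\theta m^{-2/(d-1)}$. Every mesh with at most $m$ faces has area at most $\theta|D'|$ in the layer $\Lambda=\{x\in U:|\rho|\le\eta\}$.*

*If the mesh is embedded, then for a set of $x'\in D'$ of measure at least $|D'|/2$, one of the two vertical segments $\{0<\pm\rho<\eta\}$ over $x'$ lies in $P\triangle\Omega$.*

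*Proof.* For the first claim, it suffices to show that a hyperplane meets $\Lambda$ in area at most $C\eta^{(d-1)/2}$.

Suppose the hyperplane is the graph of an affine function $l$ with $|\nabla l|\le2$. Use polar coordinates about the minimiser of $g-l$ on $D$. Along each ray, $\partial_r(g-l)\ge cr$. So $|g-l|\le\eta$ only on an interval $[r_1,r_2]$ with $r_2^2-r_1^2\le C\eta$. This gives the bound in both dimensions.

Otherwise, the hyperplane contains a direction along which $\rho$ has derivative at least $1/\sqrt5$. The area is then at most $C\eta$.

Projection does not increase area, so at least half of the vertical segments of $\Lambda$ over $D'$ miss the mesh. On such a segment $1_P$ is constant, while $1_\Omega$ jumps at the midpoint. ∎

*Proof of Theorem 5.2(2) and (4).* Take $v\in\mathcal C$ such that $f=\operatorname{div}v$ has $\nabla f\not\equiv0$ on $S$. By Lemma B.1, $\nabla f\ne0$ at some elliptic point. Choose $U$ there, so small that $|f|\ge c|\rho|$ on $U$. By (3.1) and the sign condition,
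$$\|\mu_S-\mu_T\|_{V^*}\ge\int(1_\Omega-1_P)f=\int_{P\triangle\Omega}|f|.\tag{6.2}$$
Lemma 6.1 bounds the right side below by $c\eta^2$. This proves part 2.

In part 4, the polynomial $p$ takes both signs. Polynomials are dense in $L^2(\mathbb R^d,(1+p^2)\gamma)$, so there are polynomials $q_\pm$ with $\pm\int pq_\pm^2\gamma>0$. Hence $\int pw\gamma=0$ for some $w=1+\lambda q_\pm^2$ with $\lambda\ge0$. The Hermite expansion of $pw$ then has no constant term, so $pw\gamma$ is a finite combination of derivatives $\partial^\alpha\gamma$ with $\alpha\ne0$. It is therefore the divergence of a field in $V$. As $w\gamma>0$, this field shows that $S$ is a level surface. ∎

*Proof of Theorem 5.4.* Put $\gamma_0=\min_B\gamma$, and take $\eta$ from Lemma 6.1 with $\theta=\gamma_0/4$. Fix a small $\epsilon\le\frac14$. Choose an integer $t\ge\log m$ and $r\in\Pi_t$ with
$$\|r-\rho\|_U\le\epsilon\eta.$$
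In the $C^s$ case, Jackson's theorem allows $t\le Cm^{2/((d-1)s)}$. In the analytic case, Taylor polynomials allow $t\le C\log m$ if $U$ is small. It suffices to bound both errors below by $e^{-Ct\log t}$.

We first localise $r$. Take a continuous cutoff with values in $[0,1]$, equal to $1$ on $\frac23U$ and to $0$ outside $\frac56U$. Let $q$ be its Bernstein polynomial on $B$, of degree $Lt$ in each variable. Then $0\le q\le1$ on $B$. Hoeffding's inequality gives $q\ge\frac12$ on $U'$ and $q\le Ce^{-cLt}$ on $B\setminus U$. By (P3), $\|r\|_B\le C^t$. We can therefore fix $L$ so that
$$q(1+r^2)\le Ce^{-6t}\le Cm^{-6}\quad\text{on }B\setminus U.\tag{6.3}$$

*Currents.* On $(P\triangle\Omega)\cap U$ we have $(1_\Omega-1_P)qr\ge q(|\rho|-\epsilon\eta)$. Lemma 6.1 and (6.3) give, for small $\epsilon$,
$$\int(1_\Omega-1_P)qr\ge\tfrac18|D'|(1-\epsilon)^2\eta^2-|D|\epsilon^2\eta^2-Cm^{-6}\ge c\eta^2.$$
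The polynomial $qr$ has degree $O(t)$ and is uniformly bounded on $B$. Lemma 4.1(2) approximates it by some $\operatorname{div}v$, with $\|v\|_V\le e^{Ct\log t}$ and error $Ce^{-ct\log t}=o(\eta^2)$. Thus $e_m(S)\ge c\eta^2e^{-Ct\log t}$. The factor $\eta^2$ can be absorbed because $t\ge\log m$.

*Varifolds.* Let $F=\gamma q(\eta^2-4r^2)$, a function of position only. By Lemma 4.1(1), $\|F\|_W\le e^{Ct\log t}$. We have $F\ge0$ on $S\cap U$, and $F\ge\frac38\gamma_0\eta^2$ on $S\cap U'$. Also $F\le\eta^2$ on $\Lambda$, and $F\le0$ on $U\setminus\Lambda$. A mesh with $m$ faces has total area at most $Cm$, so
$$\nu_S(F)-\nu_T(F)\ge\big(\tfrac38-\tfrac14\big)\gamma_0|D'|\eta^2-Cm^{-5}\ge c\eta^2.$$
The conclusion follows as before. ∎

### 6.3. Normal correction and saturation

*Proof of Theorem 5.2(1).* The matrix $A=(\int_S\psi_i\psi_j)$ has eigenvalues $\asymp h^{d-1}$, and $A_{ij}=0$ unless $|x_i-x_j|\le Ch$. The Neumann series in $I-A/\|A\|_2$ gives $|(A^{-1})_{ij}|\le Ch^{1-d}e^{-c|x_i-x_j|/h}$. Summing over $j$, we obtain
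$$\|A^{-1}\|_{\ell^\infty\to\ell^\infty}\le Ch^{1-d}.\tag{6.4}$$
Hence $|a|_\infty\le Ch^2$, and Lemma 3.1 applies.

The function $\tilde u=u_0+\sum a_i\psi_i$ is $O(h^2)$ and is orthogonal to every $\psi_i$. For $f\in C^2(B)$, the interpolant $If=\sum f(x_i)\psi_i$ satisfies $\|f-If\|_S\le Ch^2\|f\|_{C^2}$. By (3.2),
$$\int(1_{P_a}-1_\Omega)f=\int_S\tilde u\,(f-If)+O(h^4\|f\|_{C^1})=O(h^4\|f\|_{C^2}).\tag{6.5}$$
Now take $f=\operatorname{div}v$. ∎

The next lemma shows that a few extra faces remove all of the leading error, except for the part seen by separating fields.

**Lemma 6.2.** *Consider outputs of Algorithm 1 with sizes $h\to0$, having $m_h$ faces and graph functions $u^h$. Then*
$$\limsup_{h\to0}h^{-4}e_{m_h+\lceil h^{-1/2}\rceil}(S)\le\limsup_{h\to0}\ \sup_{v\in\mathcal C}\frac1{2h^4}\int_S(u^h)^2|\nabla\operatorname{div}v|.$$

*Proof.* Call the meshes $T^h$, and put $\ell_h=h^{-4}(\mu_{T^h}-\mu_S)$. By (6.5) and the compact embedding of $V$ in $C^3(B)$, the $\ell_h$ are precompact in $V^*$. Pass to a subsequence that realises the left side and along which $\ell_h\to\ell$.

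Let $\mathcal K$ be the convex cone of finite sums $\zeta(v)=\sum_jw_j\operatorname{div}v(z_j)$. Here the $z_j$ are distinct points of $\operatorname{int}B\setminus S$, with $w_j<0$ if $z_j\in\Omega$ and $w_j>0$ otherwise.

Fix $\zeta\in\mathcal K$. Join the $z_j$ to $S$ by disjoint polygonal arcs in $B$, each crossing $S$ once and transversally. For small $h$, each arc meets $T^h$ once. After a slight displacement, it does so in the interior of a face. Place a cube of volume $|w_j|h^4$ at $z_j$, and join it to that face by a polyhedral tube along the arc, of volume at most $h^5$. Add the cube and tube to the enclosed region if $w_j>0$, and remove them if $w_j<0$.

The result is an embedded mesh, and the number of added faces is bounded independently of $h$. Its current differs from $\mu_S$ by $h^4(\ell+\zeta)+o(h^4)$. So the left side is at most $\operatorname{dist}(-\ell,\mathcal K)$.

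The polar cone of $\mathcal K$ consists exactly of the separating fields. Duality in Hilbert space therefore gives $\operatorname{dist}(-\ell,\mathcal K)=\sup_{v\in\mathcal C}(-\ell(v))$. For $v\in\mathcal C$ and $f=\operatorname{div}v$, we have $f(y+\tau n)=-\tau|\nabla f(y)|+O(\tau^2)$ for $y\in S$. Hence (3.2) gives
$$-\ell_h(v)=\frac1{2h^4}\int_S(u^h)^2|\nabla f|+O(h^2),$$
uniformly on $\mathcal C$. ∎

If $S$ is not a level surface, the right side in Lemma 6.2 is zero. This proves Theorem 5.2(3).

*Proof of Corollary 5.7.* The order of $e_m$ follows from Theorem 5.2.

For varifolds, take $F(x,n)=\gamma(x)(\eta-|x-n|^2)$, whose norm is bounded for $\eta\le1$. On the sphere $n=x$, so $\nu_S(F)=c\eta$. On a face $n$ is constant, so $F$ is positive on an area of at most $C\eta^{(d-1)/2}$. Thus
$$\nu_S(F)-\nu_T(F)\ge\eta\big(c-Cm\eta^{(d-1)/2}\big).$$
Taking $\eta$ to be a small multiple of $m^{-2/(d-1)}$ gives the lower bound.

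By Lemma 3.1, a regular mesh has normal $n-\nabla_Su_0+O(h^2)$ and area element $(1+O(h^2))\,dS$. Therefore, for $\|F\|_W\le1$,
$$\nu_{T_0}(F)-\nu_S(F)=-\int_S\langle\nabla_nF(y,n(y)),\nabla_Su_0\rangle+O(h^2).$$
Integration by parts shows that this is $O(h^2)$.

Finally, replacing the target $S$ by $T_0$ changes varifold errors by $O(h^2)$. It changes the value of the current on a fixed separating field by $O(h^4)$. Since $h\asymp N^{-1/(d-1)}$, the last assertion follows. ∎

### 6.4. The planar constant

*Proof of Theorem 5.3. Upper bound.* Let $\lambda>0$ be continuous on $S$ with $\int_S\lambda=1$. Run Algorithm 1 with $N=1/h$ vertices, equally spaced for the measure $\lambda\,ds$. An arc between consecutive vertices has length $l=(1+o(1))h/\lambda$. In terms of arclength $x\in[0,l]$ on it, $u_0=\frac\kappa2(x^2-lx)+o(h^2)$ uniformly.

The trial displacements $a_i=\kappa(x_i)h^2/(12\lambda(x_i)^2)$ turn this function into
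$$\tfrac\kappa2\big(x^2-lx+l^2/6\big)+o(h^2).\tag{6.6}$$
The quadratic in brackets is orthogonal to affine functions, and its squared $L^2$ norm is $l^5/180$. So the trial displacements solve the linear system with residual $o(h^3)$. By (6.4), the true output also has the form (6.6). Lemma 6.2 now gives
$$\limsup_{m\to\infty} m^4e_m(S)\le\frac1{1440}\inf_\lambda\max_{v\in\mathcal C}\int_S\kappa^2\lambda^{-4}|\nabla\operatorname{div}v|.$$
The integral is convex in $\lambda$. It is affine and weakly continuous in $v\in\mathcal C$, because $|\nabla\operatorname{div}v|=-\partial_n\operatorname{div}v$ on $S$. As $\mathcal C$ is convex and weakly compact, the minimax theorem lets us exchange the infimum and maximum. For continuous $A\ge0$, Hölder's inequality gives $\inf_\lambda\int A\lambda^{-4}=(\int A^{1/5})^5$, which completes the upper bound.

*Lower bound.* We first show that every bounded measurable $Y\subset\mathbb R$ and every $r\in\mathbb R$ satisfy
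$$\int_Y(\xi^2-r)^2\,d\xi\ge|Y|^5/180.\tag{6.7}$$
Let $Q$ be the increasing rearrangement of $|\xi|$ on $Y$. Then $Q(x)\ge x/2$, and $Q(x)-Q(x')\ge(x-x')/2$ for $x>x'$. So $Q(x)^2-Q(x')^2\ge(x^2-x'^2)/4$. The variance of $Q^2$ on $[0,|Y|]$ is therefore at least that of $x^2/4$, which gives (6.7).

Fix $v\in\mathcal C$, and put $w=\frac12|\nabla\operatorname{div}v|$ and $A=w\kappa^2/720$. We may assume $A\not\equiv0$. Two distinct points $y,y'$ of $\{A>0\}$ share a tangent line when $\langle n(y),y'-y\rangle=\langle n(y'),y'-y\rangle=0$. At a solution, the Jacobian of this system is diagonal and invertible, so there are only countably many solutions. Hence there are compact sets $E\subset\{A>0\}$, of length arbitrarily close to that of $\{A>0\}$, in which no two points share a tangent line.

Fix such an $E$, and put $Z=\int_EA^{1/5}$ and $\Theta=5Z^4A^{1/5}$. Then
$$\int_E\Theta=5Z^5,\qquad\max_{l\ge0}\,(\Theta l-Al^5)=4Z^5\quad\text{on }E.$$
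Let $u_L$ be the signed distance to a line $L$. We claim that, uniformly over lines meeting $B$,
$$\int_E\big(m^{-4}\Theta-wu_L^2\big)_+\le(4Z^5+o(1))\,m^{-5}.\tag{6.8}$$
It suffices to check this along a convergent sequence $L_m\to L$. The line $L$ is tangent to $S$ at no more than one point $y_0\in E$. Let $I$ be a short open arc about $y_0$, or the empty set if there is no such point.

On $E\setminus I$ we have $|u_L|+|u_L'|\ge c$. There the integrand is supported on a set of length $O(m^{-2})$, and contributes $O(m^{-6})$.

On $I$, given $\epsilon>0$, we may assume after a change of sign that $u=u_{L_m}$ satisfies $u''/|\kappa(y_0)|\in[1-\epsilon,1+\epsilon]$. Extend $u$ to $\mathbb R$ with the same bounds. Write $u=\min u+\frac12|\kappa(y_0)|\xi^2$ with $\xi$ increasing, so that $(\xi')^2\in[1-\epsilon,1+\epsilon]$. Let $Y\subset E\cap I$ be the set where the integrand is positive. For short enough $I$, (6.7) bounds its contribution by
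$$(1+\epsilon)\Theta(y_0)m^{-4}|Y|-(1-C\epsilon)A(y_0)|Y|^5\le(1+C\epsilon)\,4Z^5m^{-5}.$$
This proves (6.8).

Now let $T$ be an embedded polygon with edges on lines $L_1,\dots,L_m$. Put $\delta(y)=\min(m^{-3/2},\min_j|u_{L_j}(y)|)$. The function $1_P$ is constant on the normal segment of half-length $\delta(y)$ at $y$. By (6.2), the error is at least $\int_Ew\delta^2-O(m^{-9/2})$. For large $m$, we have on $E$
$$w\delta^2\ge m^{-4}\Theta-\sum_j\big(m^{-4}\Theta-wu_{L_j}^2\big)_+.$$
Integrating and using (6.8) gives $\liminf m^4e_m(S)\ge Z^5$. Let $E$ exhaust $\{A>0\}$ in measure, and maximise over $v$. ∎

### 6.5. Exact moments for rough surfaces

*Proof of Theorem 5.5.* Write $\|\cdot\|$ for the $L^1(S)$ norm. Iteration gives $\|\partial^\alpha p\|\le M_t^{|\alpha|}\|p\|$ on $\Pi_t$, so $\|\cdot\|$ is a norm on $\Pi_t$. Taylor's formula gives
$$\int_S\sup_{|z|\le\delta}|p(y+z)-p(y)|\,dS(y)\le(e^{dM_t\delta}-1)\|p\|.\tag{6.9}$$
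Take a regular mesh of size $h=c/\max(M'_t,M_t^{1/2})$, with $c$ small, and put $\lambda_i(p)=\int_S\psi_ip$. The supports of the $\psi_i$ lie in geodesic discs of radius $Ch$ with bounded overlap. Poincaré's inequality on these discs gives
$$\|p\|\le\sum_i|\lambda_i(p)|+Ch\|\nabla_Sp\|\le\sum_i|\lambda_i(p)|+\tfrac12\|p\|.$$
For $|a|_\infty\le r=4C_0h^2$, define
$$E(a)(p)=\int(1_{P_a}-1_\Omega)p-\sum_ia_i\lambda_i(p).$$
This is continuous in $a$. Lemma 3.1, (3.2) and (6.9) give $E(a)(p)=\int_Su_0p+O(h^4M_t\|p\|)$. Thus $\|E(a)\|\le2C_0h^2=r/2$ when $c$ is small. Lemma 4.2 now matches the moments, and Lemma 4.1(3) bounds the error. ∎

We now construct the surfaces of Theorem 5.6. Fix an integer $b\ge4$ and a large even integer $N_0$, and put $N_j=N_0^{b^j}$. The amplitudes are $\varepsilon_j=N_j^{-s'}$ with $s'>s$ for part 1, and $\varepsilon_j=\exp(-\log^2N_j)$ for part 2. In both cases
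$$\varepsilon_j\le N_j^{-2},\qquad\varepsilon_{j+1}\le\varepsilon_j^4.\tag{6.10}$$
For $\omega\in\mathbb S^{d-1}$, write $\omega_d=\cos\vartheta$, and define
$$G_j(\omega)=1+\sum_{1\le i\le j}\varepsilon_i\cos N_i\vartheta,\qquad G=\lim_j G_j,\qquad S=\{G(\omega)\omega:\omega\in\mathbb S^{d-1}\}.$$
The function $\cos N\vartheta$ is a polynomial of degree $N$ in $\omega_d$. By (P1), its $C^s$ norm on the sphere is $O(N^s)$. So $S$ has the required regularity, and it tends to the sphere as $N_0\to\infty$.

For $j\ge1$, let $\mathcal A_j$ be the shell $\{r\omega:|r-G_{j-1}(\omega)|\le\varepsilon_j\}$. The next lemma shows that a fast enough ripple samples the whole of its shell.

**Lemma 6.3.** *If $N_J\ge100\,tN_{J-1}$, then*
$$M_t\le Ct^2/\varepsilon_J,\qquad M_t'\le CtN_J,\qquad \|p\|_{\mathcal A_J}\le N_J^C\|p\|_{L^1(S)}\quad(p\in\Pi_t).$$

*Proof.* Put $F(\omega,z)=p\big((G_{J-1}(\omega)+\varepsilon_Jz)\omega\big)$. It has degree at most $t$ in $z$ and at most $2tN_{J-1}$ in $\omega$. Define
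$$[p]=\frac1{2\pi}\int_0^{2\pi}\!\!\int|F(\omega,\cos\phi)|\,d\omega\,d\phi,\qquad\|p\|_J=\int|p(G_J(\omega)\omega)|\,d\omega.$$
Parametrise a great circle through the poles by $\vartheta$, and put $q_\phi(\vartheta)=F(\omega(\vartheta),\cos\phi)\sin^{d-2}\vartheta$. This trigonometric polynomial has degree at most $3tN_{J-1}$. With nodes $\vartheta_l=(\phi+2\pi l)/N_J$, (P1) gives
$$\Big|\frac{2\pi}{N_J}\sum_{l=0}^{N_J-1}|q_\phi(\vartheta_l)|-\|q_\phi\|_{L^1}\Big|\le\frac{2\pi}{N_J}\|q_\phi'\|_{L^1}\le\tfrac12\|q_\phi\|_{L^1}.$$
At the nodes, $\cos N_J\vartheta_l=\cos\phi$. Averaging over $\phi$ and over the great circles therefore gives $\frac12[p]\le\|p\|_J\le\frac32[p]$.

By the chain rule, $|\nabla p|\le C(\varepsilon_J^{-1}|\partial_zF|+|\nabla_\omega F|)$ on $\mathcal A_J$. So (P1) and (P2) give $[\partial_ip]\le C(t^2/\varepsilon_J)[p]$. Consequently,
$$\|\partial_ip\|_J\le M\|p\|_J,\qquad M=Ct^2/\varepsilon_J\le C\varepsilon_J^{-2}.$$
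Moreover, $p(G_J\omega)$ has degree at most $2tN_J$ in $\omega$. Its spherical gradient thus has $L^1$ norm at most $CtN_J\|p\|_J$.

It remains to replace $G_J$ by $G$. By (6.10), $|G-G_J|\le2\varepsilon_J^4$ and $|\nabla(G-G_J)|\le C\varepsilon_J^2$. The argument for (6.9) gives
$$\int|p(G\omega)-p(G_J\omega)|\,d\omega\le C\varepsilon_J^2\|p\|_J\qquad(p\in\Pi_t).$$
For large $N_0$, the norms $\|\cdot\|_J$ and $\|\cdot\|_{L^1(S)}$ are therefore uniformly equivalent on $\Pi_t$. This proves the bound on $M_t$.

Apply the last display to each $\partial_ip$. It shows that the spherical gradients of $p(G\omega)$ and $p(G_J\omega)$ differ in $L^1$ by at most $C\varepsilon_J^2M\|p\|_J\le C\|p\|_J$. This proves the bound on $M_t'$. Finally, (P1) in $\omega$ and in $\phi$ gives $\|p\|_{\mathcal A_J}\le N_J^C[p]$. ∎

*Proof of Theorem 5.6.* For part 1, Theorem 5.5 and Lemma 6.3 show that $C(t^2/\varepsilon_J)^{(d-1)/2}$ faces give error $Ce^{-ct\log t}$. For any $t$, the least index $J$ allowed in Lemma 6.3 satisfies $N_J\le t^C$. This gives the bound for all large $m$.

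For $t=\lfloor N_J^{1-1/b}/100\rfloor$, the number of faces is at most $Ct^\alpha$, where
$$\alpha=\frac{d-1}2\Big(2+\frac{s'b}{b-1}\Big).$$
Choose $s'$ close to $s$ and $b$ large, so that $\alpha<1/\beta$. This gives the bound for infinitely many $m$.

For part 2, we first prove that
$$\|p\|_B\le C^t\|p\|_S\qquad(p\in\Pi_t).\tag{6.11}$$
Fix $j\ge1$, an angle $\phi$ and a great circle through the poles. The trigonometric polynomial
$$q(\vartheta)=p\big((G_{j-1}(\omega(\vartheta))+\varepsilon_j\cos\phi)\,\omega(\vartheta)\big)$$
has degree at most $2tN_{j-1}$. If $N_j\vartheta$ is within $\varepsilon_{j+1}$ of $\phi$ modulo $2\pi$, the evaluation point lies in $\mathcal A_{j+1}$.

Split the frequencies by their residue modulo $N_j$:
$$q(\vartheta)=\sum_{l=0}^{N_j-1}e^{il\vartheta}q_l(N_j\vartheta).$$
Each term is an average of translates of $q$ by multiples of $2\pi/N_j$, with factors of modulus one. So $|q_l|\le\|p\|_{\mathcal A_{j+1}}$ on an arc of length $\varepsilon_{j+1}$. The degree of $q_l$ is at most $1+2tN_j^{-3/4}$, and (P4) gives
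$$\|p\|_{\mathcal A_j}\le N_j\,(C/\varepsilon_{j+1})^{2+4tN_j^{-3/4}}\,\|p\|_{\mathcal A_{j+1}}.$$
Multiply these inequalities over $1\le j<J$, where $J$ is the least index allowed in Lemma 6.3. Since $\log(1/\varepsilon_{j+1})=b^2\log^2N_j$ and $N_J\le t^C$, the logarithm of the total factor is $O(t+\log^2t)$. The shell $\mathcal A_1$ contains a ball, so (P3) and Lemma 6.3 yield (6.11).

All the $N_j$ are even, so $S=-S$. Let $S^+=S\cap\{x_d\ge0\}$. Applying (P3) and (6.11) to $p(x)p(-x)$ gives
$$\|p\|_B^2\le C^t\|p(x)p(-x)\|_S\le C^t\|p\|_B\|p\|_{S^+}.$$
Now replace $G$ by $1+\chi(G-1)$, where $\chi$ is smooth, equals $1$ on the upper hemisphere, and vanishes near the south pole. The new surface $\tilde S$ contains both $S^+$ and a spherical cap.

By the last display and (P3), $\|\nabla p\|_B\le C^t\|p\|_{\tilde S}$. Hence $|p|\ge\frac12\|p\|_{\tilde S}$ on a disc in $\tilde S$ of radius $C^{-t}$. It follows that $M_t\le C^t$ for $\tilde S$. Theorem 5.5 with $t=\lfloor c\log m\rfloor$ gives the upper bound. Theorem 5.4, applied on the cap, gives the lower bound. ∎

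## 7. Conclusion

The exponential accuracy of kernel compression survives when a current must be represented by a closed mesh. For smooth targets it fails when that mesh must be embedded, and for varifolds it fails for every mesh. The universal order for embedded meshes is $m^{-4/(d-1)}$, and the level surfaces are exactly the targets for which it cannot be improved.

Three questions remain. The first is the exact exponent for $C^s$ surfaces, which for $d=3$ lies between $1/(s+2)$ and $1/s$. The second is the analogue of Theorem 5.3 in three dimensions. The third is whether the fixed point in Theorem 5.1 can be computed at a cost comparable to that of Nyström compression.

## Appendix A. Normal graphs

*Proof of Lemma 3.1.* Let $\varrho$ be the signed distance to $S$, positive outside. It is $C^2$ near $S$. Define $z_a(y)=\sum_i\psi_i(y)(x_i+a_in(x_i))$, so that $\pi\circ z_0$ is the identity.

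The faces of $T_a$ are shape regular, and $\varrho=O(h^2)$ at their vertices. Linear interpolation shows that on each face $\varrho=O(h^2)$, with gradient $O(h)$ along the face. In particular, $z_0$ is uniformly Lipschitz.

The map $z_a-z_0$ has size $O(h^2)$ and Lipschitz constant $O(h)$. Put $\Phi=\pi\circ z_a$. Since $\pi$ is $C^1$, the Lipschitz constant of $\Phi-\mathrm{id}$ tends to zero with $h$. So $\Phi$ is uniformly bi-Lipschitz, and it is onto by invariance of domain. Thus $T_a$ is embedded and is the normal graph of $u_a=\varrho\circ z_a\circ\Phi^{-1}$. This gives the first two estimates.

Put $\tilde u=u_0+\sum a_i\psi_i$. Then
$$z_a(y)=y+\tilde u(y)n(y)+r,\qquad r=\sum_i\psi_i(y)a_i\big(n(x_i)-n(y)\big).$$
Here $|r|\le Ch^3$ and $|\langle r,n(y)\rangle|\le Ch^4$. Hence $|\Phi(y)-y|\le Ch^3$ and $u_a(\Phi(y))=\tilde u(y)+O(h^4)$. The gradient bound on $u_a$ gives the third estimate. ∎

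## Appendix B. Order of vanishing

**Lemma B.1.** *Let $v$ separate $S$, and put $f=\operatorname{div}v$. Then either $\nabla f=0$ on all of $S$, or $\nabla f\ne0$ on a dense subset of $S$.*

*Proof.* We may assume $f\not\equiv0$. As $S$ is connected, it suffices to prove the alternative near each point. Centre coordinates at that point, with the $x_d$-axis transversal to $S$ and not contained in $\{f=0\}$.

By Weierstrass preparation and unique factorisation, $f$ is locally a unit times $\prod_jw_j^j$, where the $w_j$ are square-free, pairwise coprime, real Weierstrass polynomials in $x_d$. For $x'$ outside the nowhere dense zero set of a discriminant, all roots of $\prod_jw_j(x',\cdot)$ are simple.

For such $x'$, the function $f(x',\cdot)$ changes sign locally at exactly one point, namely the point of $S$. So this point is the only real root of $\prod_{j\text{ odd}}w_j$. Non-real roots come in pairs, so it is a root of $w_1$ exactly when $\deg w_1$ is odd. That condition does not depend on $x'$.

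If $\deg w_1$ is odd, then $\partial_df\ne0$ on a dense subset of $S$ near the point. If it is even, then $\partial_df=0$ on $S$ near the point, and so $\nabla f=0$ there, since $f$ vanishes on $S$. ∎
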